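# Which Neyman-Orthogonal Moments Are Attainable? Local, Global, and Feasible Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argañaraz and Escanciano prove that a nontrivial Neyman-orthogonal moment exists if and only if the restricted tangent space is proper. Their theorem concerns a single known distribution and requires linearity, domination, and richness conditions. We give three exact existence criteria, valid for every target in every model that has densities. At one distribution, all three conditions can be removed after a change in the definition of admissibility, and some change is unavoidable. The values of moments that are orthogonal at all distributions simultaneously form the orthocomplement of a larger tangent space. For any prescribed first-step accuracy, the values of moments that cross-fitting can reproduce form the orthocomplement of a third space, generated by local mixtures. The three criteria differ. In sample selection without exclusion restrictions and with an unrestricted propensity score, the first can hold while the other two fail.

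## 1. Introduction

Debiased machine learning inserts first-step estimates into an orthogonal moment and treats the resulting average as if the nuisance parameters were known. Argañaraz and Escanciano (2026), henceforth AE, ask when such a moment exists. By their Theorem 1, it exists exactly when the scores of target-preserving paths fail to span the mean-zero square-integrable functions. They call this property *restricted local overidentification*.

The theorem assumes linear tangent sets, likelihood ratios with an $L_p$ envelope, and an orthocomplement rich in functions with higher moments. It is also an oracle result: the moment in its proof is built from the true law and need not be orthogonal at any other. Three questions remain. Are the assumptions needed? When does one moment work whichever law is true? When can an estimated moment replace the oracle one? This paper answers all three and makes four contributions.

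First, we remove the assumptions (Theorem 1). Every nonzero element of the orthocomplement is attained by a moment that is locally robust along all target-preserving paths differentiable in quadratic mean. The proof is short once two clauses of AE's definition of admissibility are replaced by continuity of the variance. If those clauses are kept, the equivalence is false without richness, and AE's integrability exponent cannot be lowered (Proposition 2).

Second, we characterize the moments that are orthogonal at every law of the restricted model (Theorem 3). Their values form the orthocomplement of the *stable tangent space*, obtained by closing the tangent spaces under weak limits across laws. The restriction binds every statistic with a locally uniform linear expansion, however it is constructed.

Third, and most importantly, we replace oracle existence by feasible existence (Theorem 4). Fix the accuracy of the first step, allowing different rates for different nuisance components. A moment can be reproduced by cross-fitting, locally uniformly and for all first steps of that accuracy, if and only if it is continuous and orthogonal to the directions generated by mixtures of laws that the first step cannot separate. No smoothness, remainder bound, or moment beyond the second is assumed. The criterion also determines the feasible relevance rank and the best feasible local power.

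Fourth, we apply the criteria. In convex restricted models, every globally orthogonal moment is feasible at every accuracy. Under independence, the product-rate condition is an exact threshold for all moments at once. In AE's sample-selection model, every globally orthogonal moment vanishes at each law satisfying their regularity conditions.

### 1.1 Relation to the literature

The closest result is AE's Theorem 1, which builds on Neyman (1959), Bickel et al. (1993), and Chen and Santos (2018). Chen, Kennedy, and Balakrishnan (2026) relate orthogonality of a given smooth estimating function to pathwise differentiability at one law. Escanciano and Terschuur (2026) characterize finite-variance second-order corrections at one law, and take the extension to a neighborhood as a hypothesis.

Moments orthogonal at all parameter values are available by projection in likelihood models (Bonhomme, Jochmans, and Weidner, 2026). Amari and Kawanabe (1997) characterize moments that do not involve the nuisance at all. Graham and Rotnitzky (2026) discuss a gap between orthogonality and locally uniform inference in ill-posed inverse problems.

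On feasibility, Chernozhukov et al. (2018) give sufficient conditions for a given moment. Schick (1986) and Klaassen (1987) reduce asymptotic linearity to consistent and nearly unbiased estimation of the influence function. Theorem 4 determines, from the model and the first-step accuracy, when such estimation is possible. The structure-agnostic lower bounds of Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2025) cover all estimators of particular functionals. Theorem 4 covers all models and targets, for cross-fitted averages.

Several tools are borrowed. Clipping is standard in robust statistics (Rieder, 1994). Parametric forms of Lemmas A.3 and A.5 are classical (Bickel et al., 1993; Schick, 2001). The stable closure adapts Glaeser's (1958) construction for Whitney's extension problem, and we combine it with Michael's (1956) selection theorem. The use of convex hulls and saddle points to construct linear statistics follows Le Cam (1973), Donoho and Liu (1991), and Juditsky and Nemirovski (2009).

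### 1.2 Roadmap

Section 2 states the general results. Sections 3 and 4 contain the applications, and Section 5 concludes. Proofs are in the Appendix.

## 2. Existence and Relevance

### 2.1 Setting

The data $Z_1,\dots,Z_n$ are iid with law in $\mathcal P=\{P_\lambda:\lambda\in\Lambda\}$. Each law $P$ has a density $f_P$ with respect to a $\sigma$-finite measure $\mu$. The target $\psi(\lambda)$ is arbitrary and need not be identified. Fixing it at $\psi_0$ gives the restricted model
$$\mathcal P_0=\{P_\lambda:\psi(\lambda)=\psi_0\}.$$
We assume nothing else about $\mathcal P_0$, so the results also apply to any neighborhood or smoothness class within it.

**Notation.** Write $Ph=\int h\,dP$, $\xi_P=f_P^{1/2}$, and
$$\mathbb S_nh=n^{-1/2}\sum_{i=1}^nh(Z_i).$$
Norms and inner products with subscript $P$ refer to $L_2(P)$, and those without a subscript to $L_2(\mu)$. Orthocomplements at $P$ are taken in $L_2^0(P)=\{h\in L_2(P):Ph=0\}$. Laws converge in the Hellinger distance $H(P,Q)=\|\xi_P-\xi_Q\|$, or equivalently in total variation. Finally, $[h]_b=\max\{-b,\min(h,b)\}$.

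A *moment map* $g$ assigns a function $g_Q\in L_2^0(Q)$ to each law $Q$ in its domain. It is *continuous at $P$* if $Q\to P$ implies that $g_Q\to g_P$ in $P$-probability and $Qg_Q^2\to Pg_P^2$.

### 2.2 Three tangent spaces and overview of the results

A path $P_\tau$ through $P$ is differentiable in quadratic mean (DQM), with score $s\in L_2^0(P)$, if
$$(\xi_{P_\tau}-\xi_P)/\tau\to s\xi_P/2\quad\text{in }L_2(\mu)\text{ as }\tau\downarrow0.$$
Paths in $\mathcal P_0$ are called restricted. Let $\mathcal T_0(P)$ and $\mathcal T(P)$ be the sets of scores of restricted paths and of all paths. A bar denotes the closed linear span.

The second tangent space collects directions inherited from nearby laws.

**Definition 1 (Stable hull).** A family of closed linear subspaces $\mathcal S(P)\subseteq L_2^0(P)$, $P\in\mathcal P_0$, is *stable* if $s\in L_2^0(P)$ belongs to $\mathcal S(P)$ whenever there are $P_k\to P$ in $\mathcal P_0$ and $s_k\in\mathcal S(P_k)$ with
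$$\sup_k\|s_k\|_{P_k}<\infty,\qquad P_k(s_kh)\to P(sh)\quad\text{for all bounded }h.$$
The *stable hull* $\mathcal D^*$ of a family of sets $\mathcal D(P)\subseteq L_2^0(P)$ is the smallest stable family containing it.

The hull exists because the family $L_2^0(P)$ is stable and intersections preserve stability. We call $\mathcal T_0^*(P)$ the *stable tangent space*.

The third space depends on the first step.

**Definition 2 (Accuracy).** An *accuracy* $d$ is a sequence of separable metrics $d_n$ on $\mathcal P_0$ such that, for laws in $\mathcal P_0$:

(i) $d_n(P_n,Q_n)=O(1)$ implies $H(P_n,Q_n)\to0$;

(ii) $H(P_n,P)=O(n^{-1/2})$ implies $d_n(P_n,P)=O(1)$.

A first step has accuracy $d$ if its $d_n$-distance to the true law is bounded in probability. Part (i) says that it is consistent, however slowly. Part (ii) says that it does not claim to beat the parametric rate.

On a countably generated sample space, the basic example is $d_n=H/r_n$ with $n^{-1/2}\le r_n\to0$. Further terms can record faster rates for particular nuisance components. An estimate outside $\mathcal P_0$ can first be moved to a nearly closest point of $\mathcal P_0$.

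Let
$$B_n(Q,K)=\{R\in\mathcal P_0:d_n(R,Q)\le K\},$$
and let $C_n(Q,K)$ be the set of finite mixtures of its members. If $Q_n\to P$, every sequence $R_n\in C_n(Q_n,K)$ converges to $P$, by (i) and the convexity of total-variation balls.

**Definition 3 (Mixture directions).** Let $Q_n\to P$ in $\mathcal P_0$, let $K<\infty$, and let $R_n,R_n'\in C_n(Q_n,K)$. Suppose that a subsequence of
$$u_n=\sqrt n\,(\xi_{R_n}-\xi_{R_n'})\tag{2.1}$$
converges weakly to $u$ in $L_2(\mu)$. Then $s=2u/\xi_P$, defined $P$-almost surely, is a *mixture direction* at $P$. The set of these directions is $\mathcal T_d(P)$.

Since $\langle u_n,\xi_{R_n}+\xi_{R_n'}\rangle=0$, mixture directions lie in $L_2^0(P)$. Taking $R_n=P_{1/\sqrt n}$ and $R_n'=Q_n=P$ shows that every restricted score is a mixture direction. Hence
$$\overline{\mathcal T_0}(P)\subseteq\mathcal T_0^*(P)\subseteq\mathcal T_d^*(P).\tag{2.2}$$
Each space answers one of our questions.

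| Requirement on the moment | Attainable nonzero values at $P$ are those of | Result |
|---|---|---|
| Locally robust at $P$ | $\overline{\mathcal T_0}(P)^\perp$ | Theorem 1 |
| Orthogonal at every law in $\mathcal P_0$ | $\mathcal T_0^*(P)^\perp$ | Theorem 3 |
| Feasible at accuracy $d$ | $\mathcal T_d^*(P)^\perp$ | Theorem 4 |

### 2.3 Existence of locally robust moments

**Definition 4 (Local robustness).** A moment map $g$ on $\mathcal P$ is *admissible at* $P\in\mathcal P_0$ if $g_P\ne0$ and, along every DQM path through $P$,
$$\|g_{P_\tau}-g_P\|_P\to0,\qquad P_\tau g_{P_\tau}^2\to Pg_P^2.$$
It is *locally robust at $P$* if, in addition, $Pg_{P_\tau}=o(\tau)$ along every restricted DQM path.

AE work with a generating class of paths. In place of convergence of the variance, they impose two clauses that evaluate the true moment under the perturbed law:
$$\|g_{P_\tau}-g_P\|_{P_\tau}\to0,\qquad P_\tau g_P=\tau\langle g_P,s\rangle_P+o(\tau).\tag{2.3}$$
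The derivative condition defining local robustness is the same in both papers.

**Theorem 1 (Existence at one law).** *For every model, target, and $P\in\mathcal P_0$,*
$$\{g_P:g\text{ is locally robust at }P\}=\overline{\mathcal T_0}(P)^\perp\setminus\{0\}.$$
*An element $m$ of this set is attained by $g_P=m$ and*
$$g_Q=[m]_{b(Q)}-Q[m]_{b(Q)},\qquad b(Q)=H(Q,P)^{-1/2},\qquad Q\neq P.\tag{2.4}$$
*This map also satisfies (2.3) along any DQM path with $f_{P_\tau}\le Mf_P$, provided $M\in L_p(P)$ and $m\in L_{2q}(P)$, where $1<p\le\infty$ and $1/p+1/q=1$.*

Restricted local overidentification is therefore necessary and sufficient with no side conditions. The last assertion recovers AE's attainability result under their definition. Their richness condition requires $L_{2q}(P)$ to be dense in the orthocomplement. The next result shows that, under their definition, $2q$ cannot be replaced by a smaller exponent.

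**Proposition 2 (Failure without richness).** *Let $1<p<\infty$, $1/p+1/q=1$, and $2\le\rho<2q$. There are a model, a scalar target, and a law $P$ with the following properties. Both tangent sets are linear, all likelihood ratios have a common envelope in $L_p(P)$, and $\overline{\mathcal T_0}(P)^\perp$ is spanned by a nonzero $m\in L_\rho(P)$. Yet no moment is locally robust in the sense of AE, whichever generating class is used.*

### 2.4 Existence of globally orthogonal moments

The map (2.4), like the one used by AE, depends on $P$. A moment chosen without knowing the true law should be orthogonal at every candidate.

**Definition 5 (Global orthogonality).** A moment map on $\mathcal P_0$ is *globally orthogonal* if it is continuous and, for every $P\in\mathcal P_0$ and every restricted DQM path through $P$,
$$\mathbb S_n(g_{P_{1/\sqrt n}}-g_P)=o_P(1).\tag{2.5}$$

Property (2.5) is Neyman's requirement that a local error in the nuisance leave the statistic unchanged. It makes sense even if $g_{P_\tau}$ is not $P$-integrable. By Lemma A.3, it is equivalent to $Pg_{P_\tau}=o(\tau)$ whenever $Pg_{P_\tau}^2$ stays bounded.

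**Theorem 3 (Existence at all laws).** *For every model and target:*

*(i) At each $P\in\mathcal P_0$,*
$$\{g_P:g\text{ is globally orthogonal}\}=\mathcal T_0^*(P)^\perp.$$

*(ii) Let $g$ be a moment map on $\mathcal P_0$ such that $P\mapsto Pg_P^2$ is continuous. Suppose that some statistics $T_n$ satisfy $T_n=\mathbb S_ng_{P_n}+o_{P_n}(1)$ whenever $P_n\to P$ in $\mathcal P_0$. Then $g$ is globally orthogonal.*

Restricted local overidentification at every law does not imply that a nonzero globally orthogonal moment exists.

**Example 1.** Let $Z$ take three values with positive probabilities $\pi_1,\pi_2,\pi_3$. Enumerate the rationals in $(0,1)$ as $x_1,x_2,\dots$, and set
$$\psi=\pi_2-F(\pi_1),\qquad F(x)=\sum_{j\ge1}2^{-j}\phi(x-x_j),$$
where $\phi(x)=x^2\sin(1/x)$ and $\phi(0)=0$. The differentiated series converges uniformly, so $F$ has a bounded derivative everywhere. At each law, $\mathcal T_0(P)$ is thus a line in the plane $L_2^0(P)$, and all assumptions of AE's theorem hold.

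At $x_j$, exactly one term of the series for $F'$ is discontinuous. Nearby tangent lines therefore have a limit different from the tangent line at $x_j$, and $\mathcal T_0^*(P)=L_2^0(P)$ when $\pi_1$ is rational. These laws are dense in $\mathcal P_0$, so stability gives the same equality everywhere. The only globally orthogonal moment is zero.

### 2.5 Existence of feasible moments

Under cross-fitting, the first step can be held fixed on the evaluation sample. We allow the function that is averaged to depend on the first step and on $n$ in any way. This covers trimming, regularization, and higher-order orthogonalization of single-observation moments.

**Definition 6 (Feasibility).** A moment map $g$ on $\mathcal P_0$ is *feasible at accuracy $d$* if $P\mapsto Pg_P^2$ is continuous and there are measurable functions $G_{n,Q}$, $Q\in\mathcal P_0$, such that
$$\mathbb S_n(G_{n,Q_n}-g_{P_n})=o_{P_n}(1)\tag{2.6}$$
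whenever $P_n\to P$ in $\mathcal P_0$ and $d_n(Q_n,P_n)=O(1)$.

This is the oracle equivalence that AE leave to model-specific arguments, required here locally uniformly.

**Theorem 4 (Existence of feasible moments).** *For every model, target, and accuracy $d$, the following are equivalent for a moment map $g$ on $\mathcal P_0$:*

*(a) $g$ is feasible at accuracy $d$.*

*(b) $g$ is continuous and $g_P\perp\mathcal T_d(P)$ for all $P\in\mathcal P_0$.*

*(c) $g$ is continuous and there are functions $G_{n,Q}(z)$, each bounded in $z$ and jointly measurable in $(z,Q)$ for the $d_n$-Borel sets, such that along all sequences in Definition 6,*
$$\sqrt n\,|P_nG_{n,Q_n}|+\|G_{n,Q_n}-g_{P_n}\|_{P_n}\to0.\tag{2.7}$$

*Moreover, at each $P\in\mathcal P_0$,*
$$\{g_P:g\text{ is feasible at accuracy }d\}=\mathcal T_d^*(P)^\perp.$$
*Thus a feasible moment that is nonzero at $P$ exists if and only if $\mathcal T_d^*(P)\neq L_2^0(P)$. If $L_2(\mu)$ is separable, one countable family of feasible moments has values dense in $\mathcal T_d^*(P)^\perp$ at every $P$.*

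Mixtures enter because the bias of an average is linear in the law. A function that is nearly unbiased under all laws compatible with the first step is also nearly unbiased under their mixtures, even when these leave the model. The theorem shows that, apart from continuity, this is the only obstruction. The countable family in the last assertion depends only on $\mathcal P_0$ and $d$, so it uses no knowledge of the true law.

### 2.6 Relevance and local power

Following AE, call a moment *relevant* at $P$ if the projection of $g_P$ on $\overline{\mathcal T}(P)$ is nonzero. Several moments are *independently relevant* if their projections are linearly independent.

For inference, split the sample into a fixed number of folds. Let $\hat Q_\ell$ be a first step computed outside fold $\ell$. With $G$ as in Theorem 4(c), put $\hat g_i=G_{n,\hat Q_\ell}(Z_i)$ for $i$ in fold $\ell$, and
$$t_n=\sum_i\hat g_i\Big/\Big(\sum_i\hat g_i^2\Big)^{1/2}.$$

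**Corollary 5 (Relevance and inference).**

*(i) Let $\mathcal S$ be any of the three spaces in (2.2). The maximal number of independently relevant moments in the corresponding class is the dimension of $\overline{\mathcal T}(P)/(\overline{\mathcal T}(P)\cap\mathcal S)$.*

*(ii) Let $g$ be feasible with $g_P\neq0$. If $P_n\to P$ in $\mathcal P_0$ and $d_n(\hat Q_\ell,P_n)=O_{P_n}(1)$ for each $\ell$, then $t_n\rightsquigarrow N(0,1)$ under $P_n$.*

*(iii) Suppose the conditions of (ii) hold with $P_n=P$. Along a DQM path in $\mathcal P$ with score $s$,*
$$t_n\rightsquigarrow N\big(\langle g_P,s\rangle_P/\|g_P\|_P,\ 1\big)\quad\text{under }P_{1/\sqrt n}.$$
*If $s\notin\mathcal T_d^*(P)$, the largest mean over feasible moments is attained and equals the $L_2(P)$-distance from $s$ to $\mathcal T_d^*(P)$.*

For $\mathcal S=\overline{\mathcal T_0}(P)$, part (i) gives AE's relevance rank without their attainability assumptions.

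## 3. Convex Models and Independence

We first give conditions under which the first step costs nothing.

**Proposition 6 (Nearly convex models).** *Suppose that for every $P\in\mathcal P_0$:*

*(i) for some $L<\infty$, any two laws $R,R'\in\mathcal P_0$ near $P$ are joined in $\mathcal P_0$ by a curve of Hellinger length at most $L\,H(R,R')$;*

*(ii) for all $Q_n\to P$ in $\mathcal P_0$ and $K<\infty$,*
$$\sup_{R\in C_n(Q_n,K)}\ \inf_{R'\in\mathcal P_0}H(R,R')=o(n^{-1/2}).$$

*Then every globally orthogonal moment is feasible at accuracy $d$, and $\mathcal T_d^*=\mathcal T_0^*$. If $\mathcal P_0$ is convex, both conditions hold for every $d$.*

The role of convexity in removing bias goes back to Bickel (1982). Here the moment at one law need not even be integrable under the others. AE's latent-variable models have convex $\mathcal P_0$ when the kernel is known and the target is linear.

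The second inclusion in (2.2) can also be strict. Let $Z=(U,V)$ take values in a product of countably generated spaces, with $\mu$ a product measure. Let $\mathcal P_0$ consist of all product laws $P=P^U\otimes P^V$ with densities. This is the restricted model for any dependence measure that vanishes exactly under independence. For sequences $a_n,b_n\to0$, both at least $n^{-1/2}$, take
$$d_n(P,Q)=H(P^U,Q^U)/a_n+H(P^V,Q^V)/b_n.$$

**Proposition 7 (The product rate is a threshold).** *At every $P\in\mathcal P_0$, the spaces $\overline{\mathcal T_0}(P)$ and $\mathcal T_0^*(P)$ both equal the space of centered additive functions $h_1(U)+h_2(V)$. If $\sqrt n\,a_nb_n\to0$, so does $\mathcal T_d^*(P)$. Otherwise $\mathcal T_d^*(P)=L_2^0(P)$.*

## 4. Sample Selection without Exclusion Restrictions

In AE's leading application, $Z=(Y,D,X)$ and $D$ is Bernoulli with mean $p(X)$ given $X$. The outcome is zero if $D=0$, and otherwise
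$$Y=X'\theta+q(p(X))/p(X)+U,$$
where $U$ has a positive mean-zero conditional density $f_1(\cdot\mid X)$. The target is $\theta$. The propensity $p$ is any measurable function into an open interval $I^+$ whose closure lies in $(0,1)$. The function $q$ and its first two derivatives obey fixed bounds on $I^+$.

Let $P$, with parameters $(\theta_0,p_0,q_0,f_{1,0})$, satisfy AE's Assumption 6, and put $T=p_0(X)$. That assumption includes the following: $T$ is supported on a compact subinterval of $I^+$, the bounds on $q_0$ are strict, and $f_{1,0}(\cdot\mid X)$ has bounded variance and integrable Fisher information for location.

AE's Theorem 9 states that every element of $\overline{\mathcal T_0}(P)^\perp$ has the form
$$g_\varphi=\varphi(X)\{Y-DX'\theta_0-q_0(T)-\dot q_0(T)(D-T)\},\tag{4.1}$$
with $\varphi$ square integrable and $E[\varphi(X)\mid T]=0$. It also states that nonzero elements exist exactly when $X$ is not a function of $T$.

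**Proposition 8 (No globally orthogonal moment).** *At every such law, $\mathcal T_0^*(P)=L_2^0(P)$. Hence every globally orthogonal moment, and every moment feasible at any accuracy, vanishes at $P$.*

An arbitrarily small change in $p$ can encode any event in $X$. The function $q$ can then shift the outcome on that event.

By Theorem 3(ii), no statistic has a locally uniform linear expansion on this $\mathcal P_0$ with continuous variance that is positive at $P$. This is consistent with AE's uniform inference theorem, which concerns a smaller class with uniformly smooth regressions on the propensity score. Proposition 8 shows that such expansions require some restriction of the class.

## 5. Concluding Remarks

Existence at one law, existence at all laws, and feasibility are each governed by one tangent space, with no regularity conditions on the model or target. The gaps between the three spaces measure the information lost because the true law is unknown and because the first step is inexact.

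The results establish existence and do not supply efficient algorithms. Theorem 4 takes the first-step accuracy as given, and requires the whole law to be estimated at some rate. Its necessity part concerns averages that must work for every first step of that accuracy. U-statistics, or procedures that exploit a particular first step, can succeed where it fails, as permutation tests of independence do. Only the restriction in Theorem 3(ii) applies to statistics of arbitrary form.

# Appendix: Proofs

## A. Preliminaries

**Lemma A.1 (Continuity).** *Let $R_k\to P$, $g_k\in L_2(R_k)$, and $g\in L_2(P)$. Then $g_k\xi_{R_k}\to g\xi_P$ in $L_2(\mu)$ if and only if $g_k\to g$ in $P$-probability and $\limsup R_kg_k^2\le Pg^2$. In that case, $R_k(g_k^2\mathbf 1\{|g_k|>b_k\})\to0$ whenever $b_k\to\infty$.*

*Proof.* It suffices to argue along subsequences, so assume $\xi_{R_k}\to\xi_P$ almost everywhere. Convergence in $L_2(\mu)$ gives convergence of norms and, along a further subsequence, $g_k\to g$ almost everywhere on $\{\xi_P>0\}$.

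Conversely, along a subsequence, $g_k\xi_{R_k}\to g\xi_P$ almost everywhere on $\{\xi_P>0\}$. The sequence is bounded in $L_2(\mu)$, so it converges weakly on that set. Thus $\langle g_k\xi_{R_k},g\xi_P\rangle\to Pg^2$, and expanding the squared distance proves convergence.

Finally, the sets $A_k=\{|g_k|>b_k\}$ satisfy $P(A_k)\to0$. Hence $\|g_k\xi_{R_k}\mathbf 1_{A_k}\|\le\|g\mathbf 1_{A_k}\|_P+o(1)\to0$. ∎

A moment map is therefore continuous exactly when $Q\mapsto g_Q\xi_Q$ is continuous into $L_2(\mu)$.

**Lemma A.2 (Clipping).** *For any $m\in L_2^0(P)$, the map (2.4) satisfies $g_Q\xi_Q\to m\xi_P$ and $\|g_Q-m\|_P\to0$ as $Q\to P$.*

*Proof.* With $b=b(Q)$,
$$\|[m]_b\xi_Q-m\xi_P\|\le H(Q,P)^{1/2}+\|[m]_b-m\|_P\to0.$$
It follows that $Q[m]_b=\langle[m]_b\xi_Q,\xi_Q\rangle\to Pm=0$, which gives both claims. ∎

**Lemma A.3 (Pathwise identity).** *Let $P_\tau$ be a DQM path through $P$ with score $s$. Let $g_\tau\in L_2^0(P_\tau)$, $\tau\ge0$, satisfy $g_\tau\xi_{P_\tau}\to g_0\xi_P$. Then:*

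*(a) if $Pg_\tau^2$ is bounded as $\tau\downarrow0$, then $Pg_\tau/\tau\to-\langle g_0,s\rangle_P$;*

*(b) in all cases, $\mathbb S_n(g_{1/\sqrt n}-g_0)\to-\langle g_0,s\rangle_P$ in probability under $P$.*

*Proof.* (a) Since $P_\tau g_\tau=0$,
$$Pg_\tau/\tau=-\big\langle(\xi_{P_\tau}-\xi_P)/\tau,\ g_\tau\xi_{P_\tau}+g_\tau\xi_P\big\rangle.$$
The first argument converges strongly to $s\xi_P/2$. The second converges weakly to $2g_0\xi_P$, because $g_\tau$ is bounded in $L_2(P)$ and converges to $g_0$ in $P$-probability.

(b) Put $\tau=n^{-1/2}$, $b=n^{1/4}$, and $\bar g_n=[g_\tau]_b-P_\tau[g_\tau]_b$. Under $P_\tau$, the difference $\bar g_n-g_\tau$ has mean zero, and its variance tends to zero by Lemma A.1. Hence $\mathbb S_n(\bar g_n-g_\tau)\to0$ in probability under $P_\tau$. The same holds under $P$, since DQM makes the product laws mutually contiguous (van der Vaart, 1998, Lemma 25.14 and Example 6.5).

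Also $\bar g_n\xi_{P_\tau}\to g_0\xi_P$, and $\|\bar g_n(\xi_{P_\tau}-\xi_P)\|\le2bH(P_\tau,P)\to0$. Thus $\|\bar g_n-g_0\|_P\to0$. The argument for (a) gives $\sqrt nP\bar g_n\to-\langle g_0,s\rangle_P$, and Chebyshev's inequality finishes the proof. ∎

**Lemma A.4 (Limits of iid sums).** *If $\mathbb S_nD_n\rightsquigarrow N(0,\sigma^2)$ under $P_n$, with $\sigma\geq0$, then*
$$n\big(P_ne^{\mathrm iD_n/\sqrt n}-1\big)\to-\sigma^2/2.$$
*If $\sigma=0$, then also $D_n\to0$ in $P_n$-probability.*

*Proof.* Let $\chi_n(t)=P_ne^{\mathrm itD_n/\sqrt n}$. Then $\chi_n(t)^n\to e^{-\sigma^2t^2/2}$ uniformly on $[0,1]$. The limit has no zeros, so the continuous logarithms vanishing at zero satisfy $n\log\chi_n(t)\to-\sigma^2t^2/2$ uniformly. Hence $n\{\chi_n(t)-1\}$ has the same uniform limit.

If $\sigma=0$, integrate the real part over $[0,1]$ and use $1-x^{-1}\sin x\ge c\min(x^2,1)$ for a constant $c>0$. This gives $P_n\min(D_n^2,n)\to0$. ∎

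**Lemma A.5 (Expansions force continuity).** *Fix $P\in\mathcal P_0$ and a moment map $g$ on $\mathcal P_0$ whose variance is continuous at $P$. Suppose that statistics $T_n$ satisfy $T_n=\mathbb S_ng_{P_n}+o_{P_n}(1)$ whenever $P_n\in\mathcal P_0$ and $H(P_n,P)=O(n^{-1/2})$. Then $g$ is continuous at $P$ and satisfies (2.5) there.*

*Proof.* For any such sequence with $P^{\otimes n}$ contiguous to $P_n^{\otimes n}$, subtracting the expansions at $P_n$ and at $P$ gives
$$\mathbb S_n(g_{P_n}-g_P)=o_P(1).$$
This proves (2.5).

Any sequence converging to $P$ has a subsequence which, after relabeling, satisfies $H(P_n,P)\le1/n$. The product laws then merge in total variation, so the display holds. Lemma A.4 gives $g_{P_n}\to g_P$ in $P$-probability. Since the original sequence was arbitrary, $g$ is continuous at $P$. ∎

**Lemma A.6 (Continuous selection).** *Let $\mathcal D(P)\subseteq L_2^0(P)$, $P\in\mathcal P_0$, be arbitrary sets. Let $\mathcal G$ be the class of continuous moment maps with $g_P\perp\mathcal D(P)$ for all $P$. Then $\{g_P:g\in\mathcal G\}=\mathcal D^*(P)^\perp$ for every $P$. If $L_2(\mu)$ is separable, a countable subclass has values dense in $\mathcal D^*(P)^\perp$ for every $P$.*

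*Proof.* *Necessity.* For $g\in\mathcal G$, we show that the family $\{g_P\}^\perp$ is stable. Take $P_k,s_k,s$ as in Definition 1, with $s_k\perp g_{P_k}$. Along a subsequence, $s_k\xi_{P_k}$ converges weakly to some $w$. For bounded $h$,
$$P(sh)=\lim\langle s_k\xi_{P_k},h\xi_{P_k}\rangle=\langle w,h\xi_P\rangle,\tag{A.1}$$
so $w=s\xi_P$ on $\{\xi_P>0\}$. Therefore
$$\langle s,g_P\rangle_P=\langle w,g_P\xi_P\rangle=\lim\langle s_k\xi_{P_k},g_{P_k}\xi_{P_k}\rangle=0.$$
This stable family contains $\mathcal D$, and hence contains $\mathcal D^*$.

*Sufficiency.* Consider the closed subspaces
$$N(P)=\{m\xi_P:m\in\mathcal D^*(P)^\perp\}\subseteq L_2(\mu).$$
We claim that $N$ is lower semicontinuous. Let $m\in\mathcal D^*(P)^\perp$ and $P_k\to P$. Lemma A.2 supplies $m_k\in L_2^0(P_k)$ with $m_k\xi_{P_k}\to m\xi_P$. Let $s_k$ be the projection of $m_k$ on $\mathcal D^*(P_k)$.

Every subsequence has a further subsequence along which $s_k\xi_{P_k}$ converges weakly to some $w$. Set $s=w/\xi_P$ on $\{\xi_P>0\}$. Then (A.1) holds, and $h=1$ shows that $s\in L_2^0(P)$. Stability gives $s\in\mathcal D^*(P)$, so
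$$\|s_k\|_{P_k}^2=\langle s_k\xi_{P_k},m_k\xi_{P_k}\rangle\to\langle s,m\rangle_P=0.$$
Thus $(m_k-s_k)\xi_{P_k}\in N(P_k)$ converges to $m\xi_P$ along the full sequence, proving the claim.

Replacing $N(P)$ by the singleton $\{m\xi_P\}$ at one law preserves lower semicontinuity. By Michael (1956, Theorem 3.2″), a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection $v$. Put $g_Q=v(Q)/\xi_Q$ on $\{\xi_Q>0\}$ and $g_Q=0$ elsewhere. Then $g\in\mathcal G$ and $g_P=m$.

*Countability.* For $a$ in a countable dense subset of $L_2(\mu)$ and $j\ge1$, consider the open sets $\{P:\|g_P\xi_P-a\|<1/j\}$, $g\in\mathcal G$. Since $\mathcal P_0$ is separable, countably many of them have the same union. Collect the corresponding maps over all $(a,j)$. Given $m\in\mathcal D^*(P)^\perp$, choose $a$ with $\|a-m\xi_P\|<1/j$. Then $P$ lies in that union, so some collected map has $\|g_P-m\|_P<2/j$. ∎

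## B. Proofs for Section 2

### B.1 Local and global existence

**Proof of Theorem 1.** By Lemmas A.1 and A.3(a), an admissible map satisfies $Pg_{P_\tau}/\tau\to-\langle g_P,s\rangle_P$. It is therefore locally robust exactly when $g_P\perp\overline{\mathcal T_0}(P)$. By Lemma A.2, the map (2.4) is admissible for every nonzero $m\in L_2^0(P)$. This proves the characterization.

Under the additional conditions, Hölder's inequality and dominated convergence give
$$\|g_{P_\tau}-m\|_{P_\tau}^2\le\|M\|_{L_p(P)}\|g_{P_\tau}-m\|_{L_{2q}(P)}^2\to0.$$
Hence $m\xi_{P_\tau}\to m\xi_P$, and
$$P_\tau m=\langle\xi_{P_\tau}-\xi_P,\ m\xi_{P_\tau}+m\xi_P\rangle=\tau\langle m,s\rangle_P+o(\tau).\qquad∎$$

**Proof of Proposition 2.** Choose
$$\frac1{2q}<a<\min\Big\{\frac1\rho,\frac1q\Big\},\qquad 1-2a<b<\frac1p.$$
Then $b>0$ and $0<1-a-b<(1-b)/2$. We can therefore choose $\gamma$ with
$$\gamma(1-a-b)<1<\gamma(1-b)/2.$$
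Let $P=\mu$ be uniform on $(0,1)$, and let $m(z)=z^{-a}-(1-a)^{-1}$. This function is centered and lies in $L_\rho(P)$. Define
$$\mathcal P=\{Q:f_Q(z)\le9z^{-b},\ Qm\ge H(Q,P)\},\qquad\psi(Q)=\langle m,\xi_Q\rangle,\qquad\psi_0=0.$$
The envelope is in $L_p(P)$, and every restricted score is orthogonal to $m$.

Fix a bounded $h$ with $\langle m,h\rangle=1$. For bounded $s\in L_2^0(P)$, put
$$w_\tau=z^{-b/2}\mathbf 1\{z<\tau^\gamma\},\qquad x_\tau=1+\tau s/2+w_\tau-\langle m,w_\tau\rangle h.$$
We have $\|w_\tau\|=o(\tau)$, so $\|x_\tau\|=1+o(\tau)$. For small $\tau$, $x_\tau$ is positive, and $\xi_{P_\tau}=x_\tau/\|x_\tau\|$ defines a DQM path with score $s$ that obeys the envelope. Moreover,
$$\|x_\tau\|^2P_\tau m=\int mw_\tau^2\,dz+O(\tau),$$
and the integral is positive and of exact order $\tau^{\gamma(1-a-b)}\gg\tau$. The path thus lies in $\mathcal P$ for small $\tau$. It lies in $\mathcal P_0$ if $s\perp m$, because $\langle m,x_\tau\rangle=\tau\langle m,s\rangle/2$.

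Tangent sets are closed. Indeed, $s$ is a score for a set of laws exactly when the infimum of $\|\xi_Q-(1+\tau s/2)\|$ over that set is $o(\tau)$, and this property passes to limits in $s$. Bounded functions are dense in $L_2^0(P)$ and in its hyperplane $\{m\}^\perp$. Hence $\mathcal T(P)=L_2^0(P)$ and $\mathcal T_0(P)=\{m\}^\perp$.

By AE's pathwise identity, the true value of a moment that is locally robust in their sense is orthogonal to $\overline{\mathcal T_0}(P)$. It is thus a nonzero multiple of $m$. The second clause of (2.3) then gives $P_\tau m=o(\tau)$ along every restricted generating path. But
$$P_\tau m\ge H(P_\tau,P)=\tau\|s\|_P/2+o(\tau).$$
All these paths would have zero score, so they could not generate $\overline{\mathcal T_0}(P)$. ∎

**Proof of Theorem 3.** By Lemma A.3(b), a continuous map is globally orthogonal exactly when $g_P\perp\mathcal T_0(P)$ for all $P$. Part (i) is then Lemma A.6 with $\mathcal D=\mathcal T_0$. Part (ii) is Lemma A.5. ∎

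### B.2 Feasible existence

**Proof of Theorem 4.** Chebyshev's inequality gives (c)⇒(a). Once the equivalence is proved, the remaining assertions follow from Lemma A.6 with $\mathcal D=\mathcal T_d$.

*Proof of (a)⇒(b).* Continuity at $P$ follows from Lemma A.5 with $T_n=\mathbb S_nG_{n,P}$, using Definition 2(ii).

Let $s\in\mathcal T_d(P)$, with $Q_n,K,R_n,R_n',u$ as in Definition 3. Write $G_n=G_{n,Q_n}$ and $\sigma^2=Pg_P^2$. Every sequence $P_n\in B_n(Q_n,K)$ converges to $P$, and $g_{P_n}$ satisfies Lindeberg's condition by Lemma A.1. By (2.6), $\mathbb S_nG_n\rightsquigarrow N(0,\sigma^2)$ under $P_n$. Since the sequence is arbitrary, Lemma A.4 gives
$$\sup_R\big|n(Re^{\mathrm iG_n/\sqrt n}-1)+\sigma^2/2\big|\to0,\tag{B.1}$$
with $R$ ranging over $B_n(Q_n,K)$. The expression inside the modulus is affine in $R$, so (B.1) also holds over $C_n(Q_n,K)$.

Put $\phi_n=\sqrt n\sin(G_n/\sqrt n)$. Take imaginary and real parts in (B.1) and use $\sin^2x\le2(1-\cos x)$. This gives
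$$\sqrt nR_n\phi_n\to0,\qquad\limsup R_n\phi_n^2\le\sigma^2,$$
and likewise for $R_n'$.

Next apply (2.6) with $P_n=Q_n$. By Lemma A.4, $G_n-g_{Q_n}\to0$ in $Q_n$-probability, hence in $P$-probability. Continuity gives $G_n\to g_P$, and so $\phi_n\to g_P$, in $P$-probability. By Lemma A.1, both $\phi_n\xi_{R_n}$ and $\phi_n\xi_{R_n'}$ converge strongly to $g_P\xi_P$. Along the subsequence defining $u$,
$$0=\lim\sqrt n(R_n-R_n')\phi_n=\lim\langle u_n,\phi_n\xi_{R_n}+\phi_n\xi_{R_n'}\rangle=2\langle u,g_P\xi_P\rangle=\langle s,g_P\rangle_P.$$

*Proof of (b)⇒(c).* The first three steps establish the following claim. If $Q_n\to P$ in $\mathcal P_0$, $K<\infty$, and $\varepsilon>0$, then for all large $n$ there is a bounded $G$ with
$$\sup_{R\in B_n(Q_n,K)}\big\{\sqrt n\,|RG|+\|G-g_R\|_R\big\}\le\varepsilon.\tag{B.2}$$

Write $C_n=C_n(Q_n,K)$. Choose $\eta\in(0,1/3]$ with $7\eta+(3\eta/2)^{1/2}\le\varepsilon$, and a bounded $h$ with $\|h-g_P\|_P<\eta$. With the convention $0/0=0$, define
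$$\Delta(R,R')=\int\frac{(f_R-f_{R'})^2}{f_R+f_{R'}}\,d\mu\ \ge\ H^2(R,R').$$

*Step 1: nearby mixtures.* Let
$$\beta_n=\sup\{\sqrt n(R-R')h:R,R'\in C_n,\ n\Delta(R,R')\le1\}.$$
Choose pairs $R_n,R_n'$ within $1/n$ of the supremum. The functions (2.1) satisfy $\|u_n\|\le1$. Pass to a subsequence along which $\beta_n$ tends to its upper limit and $u_n$ converges weakly. The resulting mixture direction $s$ has $\|s\|_P\le2$ and is orthogonal to $g_P$. Therefore
$$\limsup\beta_n=\lim\langle u_n,h\xi_{R_n}+h\xi_{R_n'}\rangle=\langle s,h\rangle_P=\langle s,h-g_P\rangle_P\le2\eta.$$
From now on, take $n$ so large that $\beta_n\le3\eta$.

*Step 2: all mixtures.* We show that for all $R,R'\in C_n$,
$$\sqrt n(R-R')h-\tfrac n4\Delta(R,R')\le3\eta.\tag{B.3}$$
Put $t=\{n\Delta(R,R')\}^{1/2}$. Step 1 covers $t\le1$. If $t>1$, the two laws
$$\tfrac12(R+R')\pm\tfrac1{2t}(R-R')$$
belong to $C_n$ and have $n\Delta=1$. Thus $\sqrt n(R-R')h\le3\eta t$, and the left side of (B.3) is at most $3\eta t-t^2/4\le9\eta^2\le3\eta$.

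*Step 3: one correction for all laws.* Let $\mathcal E=\{e\in L_\infty(\mu):|e|\le\sqrt n\}$, which is convex and weak* compact. On $\mathcal E\times C_n^2$, define
$$L(e;R,R')=\sqrt n(R-R')(h+e)+(R+R')e^2.$$
This function is affine in $(R,R')$ and convex in $e$. It is weak* lower semicontinuous in $e$, since $Re^2$ is the supremum of $R(2ew-w^2)$ over bounded $w$.

For fixed $(R,R')$, the minimum over $\mathcal E$ is attained at
$$e=-\frac{\sqrt n}{2}\,\frac{f_R-f_{R'}}{f_R+f_{R'}}$$
and equals the left side of (B.3). By Fan (1953, Theorem 2), minimum and supremum commute for a real function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. Hence a single $e\in\mathcal E$ satisfies $L(e;R,R')\le3\eta$ for all $R,R'\in C_n$.

Setting $R=R'$ gives the first bound below. Dropping the quadratic term and exchanging $R$ and $R'$ gives the second:
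$$Re^2\le3\eta/2,\qquad\sqrt n\,|(R-R')(h+e)|\le3\eta.$$
Put $G=h+e-Q_n(h+e)$. Since $Q_n\in C_n$, we have $\sqrt n|RG|\le3\eta$ on $C_n$. For $R\in B_n(Q_n,K)$, the function $G-g_R$ has mean $RG$ and the same variance as $h+e-g_R$. Therefore
$$\|G-g_R\|_R\le\|h-g_R\|_R+(3\eta/2)^{1/2}+3\eta.$$
By continuity of $g$, the first term converges to $\|h-g_P\|_P<\eta$ uniformly on $B_n(Q_n,K)$. This proves (B.2).

*Step 4: a construction that does not depend on $P$, $K$, or $\varepsilon$.* For each $n$, fix a $d_n$-dense sequence in $\mathcal P_0$. For a member $Q'$ of this sequence, let $j_n(Q')$ be the largest $j\in\{1,\dots,n\}$ for which some bounded $G$ satisfies
$$\sup_{R\in B_n(Q',j)}\big\{\sqrt n\,|RG|+\|G-g_R\|_R\big\}\le1/j,$$
and select one such $G$. If there is no such $j$, set $j_n(Q')=0$ and $G=0$.

For general $Q$, let $G_{n,Q}$ be the function selected at the first member $Q'$ with $d_n(Q',Q)<1$. This rule is constant on each cell of a countable Borel partition, so it is jointly measurable.

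Now let $P_n\to P$ and $d_n(Q_n,P_n)\le K$, and let $Q_n'$ be the member associated with $Q_n$. Then $d_n(Q_n',P_n)\le K+1$, so $Q_n'\to P$. For each fixed $j$, apply (B.2) to $Q_n'$ with radius $j$ and tolerance $1/j$. This shows that $j_n(Q_n')\to\infty$. Eventually $P_n\in B_n(Q_n',j_n(Q_n'))$, and the left side of (2.7) is at most $1/j_n(Q_n')$. ∎

### B.3 Relevance

**Proof of Corollary 5.** (i) By Theorems 1, 3, and 4, the maximal number is the rank of the orthogonal projection from $\mathcal S^\perp$ to $\overline{\mathcal T}(P)$. Its adjoint is the projection from $\overline{\mathcal T}(P)$ to $\mathcal S^\perp$, which has the same rank and has kernel $\overline{\mathcal T}(P)\cap\mathcal S$.

(ii) Since (2.7) holds along all sequences, it holds uniformly over $\{Q:d_n(Q,P_n)\le K\}$ for each $K$. It therefore holds in probability at $\hat Q_\ell$. Conditional Chebyshev and Markov inequalities on each fold give
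$$n^{-1/2}\sum_i\{\hat g_i-g_{P_n}(Z_i)\}=o_{P_n}(1),\qquad n^{-1}\sum_i\{\hat g_i-g_{P_n}(Z_i)\}^2=o_{P_n}(1).$$
The uniform integrability in Lemma A.1 gives $\mathbb S_ng_{P_n}\rightsquigarrow N(0,Pg_P^2)$ and $n^{-1}\sum_ig_{P_n}^2(Z_i)\to Pg_P^2$ in probability.

(iii) Under $P$, we have $t_n=\mathbb S_ng_P/\|g_P\|_P+o_P(1)$, and Le Cam's third lemma gives the limit. The mean is maximized by the projection of $s$ on $\mathcal T_d^*(P)^\perp$, which is attainable by Theorem 4. ∎

## C. Proofs for Sections 3 and 4

**Proof of Proposition 6.** Let $g$ be globally orthogonal, put $v(Q)=g_Q\xi_Q$, and take $s\in\mathcal T_d(P)$. By (ii), we may replace $R_n,R_n'$ in (2.1) by laws in $\mathcal P_0$ without changing $u$. Along the relevant subsequence, $H(R_n,R_n')=O(n^{-1/2})$.

Join $R_n'$ to $R_n$ as in (i) by a curve $R(t)$, $0\le t\le\ell_n=O(n^{-1/2})$, parametrized by arc length. The map $\gamma(t)=\xi_{R(t)}$ is 1-Lipschitz into a Hilbert space. It is therefore differentiable almost everywhere and is the integral of its derivative.

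At an interior point of differentiability, nonnegativity of $\gamma$ forces $\gamma'(t)=0$ on $\{\gamma(t)=0\}$, and $\|\gamma\|=1$ forces $\gamma'(t)\perp\gamma(t)$. Thus $2\gamma'(t)/\gamma(t)$ is a restricted score at $R(t)$, and $\langle v(R(t)),\gamma'(t)\rangle=0$. Consequently,
$$|\langle v(P),u_n\rangle|\le\sqrt n\,\ell_n\sup_t\|v(P)-v(R(t))\|\to0.$$
So $g_P\perp s$, and $g$ is feasible by Theorem 4. Theorems 3 and 4, with (2.2), give $\mathcal T_d^*=\mathcal T_0^*$.

If $\mathcal P_0$ is convex, (ii) is trivial. For $f_t=(1-t)f_R+tf_{R'}$, the Cauchy–Schwarz inequality gives $(\xi_R+\xi_{R'})^2\le f_t/\{t(1-t)\}$. Hence
$$\big|\partial_t\sqrt{f_t}\big|\le\frac{|\xi_R-\xi_{R'}|}{2\sqrt{t(1-t)}},$$
and (i) holds with $L=\pi/2$. ∎

**Proof of Proposition 7.** Let $\mathcal A$ be the space of centered additive functions. Bounded tilts of the margins show that $\mathcal A\subseteq\overline{\mathcal T_0}(P)$. For bounded $h_1(U)$ and $h_2(V)$, consider the continuous map
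$$g_Q=(h_1-Qh_1)(h_2-Qh_2).$$
The values of these maps at $P$ span a dense subspace of $\mathcal A^\perp$. For product laws $R$ and $Q$,
$$Rg_Q=(Rh_1-Qh_1)(Rh_2-Qh_2).$$
Along restricted DQM paths this is $O(\tau^2)$, so $g$ is globally orthogonal by Lemma A.3. Hence $\overline{\mathcal T_0}(P)=\mathcal T_0^*(P)=\mathcal A$.

When $d_n(R,Q)=O(1)$, the same expression is $O(a_nb_n)$, and $g_Q-g_R\to0$ uniformly. If $\sqrt na_nb_n\to0$, then (2.7) holds with $G_{n,Q}=g_Q$, so $\mathcal T_d^*(P)=\mathcal A$.

Otherwise, $\sqrt na_nb_n\ge c>0$ along a subsequence. Take $h_1,h_2$ bounded and centered under $P$, and put $\alpha_n=\min\{a_n,c/(\sqrt nb_n)\}$. For large $n$, the two laws with densities
$$(1\pm\alpha_nh_1)(1\pm b_nh_2)f_P,$$
with matching signs, belong to $B_n(P,K)$ for a fixed $K$. Their average $R_n$ has density $(1+\alpha_nb_nh_1h_2)f_P$. Taking $R_n'=P$ shows that $ch_1h_2\in\mathcal T_d(P)$. These products and $\mathcal A$ span a dense subspace of $L_2^0(P)$. ∎

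**Proof of Proposition 8.** Fix a measurable set $A$ of covariate values, and define
$$p_k=\frac{\lfloor kp_0\rfloor}{k}+\frac{\mathbf 1_A}{2k}.$$
Then $|p_k-p_0|\le1/k$, so $p_k(X)\in I^+$ almost surely for large $k$. Let $P_k\in\mathcal P_0$ be obtained by replacing $p_0$ with $p_k$ and keeping all other parameters. Its selected-outcome mean
$$m_k(X)=X'\theta_0+q_0(p_k(X))/p_k(X)$$
converges uniformly to the corresponding mean $m_0(X)$ under $P$.

The function $p_k$ takes finitely many values, and its values on $A$ differ from its values off $A$. There is thus $b_k\in C_c^\infty(I^+)$ with $b_k(p_k(X))=p_k(X)\mathbf 1_A(X)$. For small $\tau$, the function $q_0+\tau b_k$ obeys the model's bounds and shifts the selected outcome by $\tau\mathbf 1_A(X)$. This is a restricted DQM path through $P_k$, with score
$$s_k=\mathbf 1_A(X)\,D\,\varrho(Y-m_k(X),X),\qquad\varrho(u,x)=-\partial_u\log f_{1,0}(u\mid x).$$

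Let $s$ be the same expression with $m_0$ in place of $m_k$. For each covariate value, translation in the outcome is continuous in $L_2$. Dominated convergence over $X$, using the integrable Fisher information, gives $P_k\to P$ and $s_k\xi_{P_k}\to s\xi_P$. Hence $s\in\mathcal T_0^*(P)$.

Any element of $\mathcal T_0^*(P)^\perp$ has the form (4.1). On $\{D=1\}$ it equals $\varphi(X)\{U+c(X)\}$ for a bounded function $c$. Given $X$ and $D=1$, the location score satisfies $E[\varrho]=0$ and $E[U\varrho]=1$. Therefore
$$0=\langle g_\varphi,s\rangle_P=E[\mathbf 1_A(X)\varphi(X)T].$$
Since $A$ is arbitrary and $T>0$, we get $\varphi=0$. The remaining assertions follow from (2.2) and Theorems 3 and 4. ∎
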